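\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{cons}[theo]{Construction}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1}\\}

\title{The Longest Pause -- Exact Limits for the Segmentation of Point Processes in Case of Rate and Variance Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rate changes in renewal processes are commonly detected with a filtered derivative, whose shape at a joint change of rate and variance is called the shark fin function. We show that the estimated fin can peak at the wrong place, and we determine what the best possible method achieves. The process is observed on $(0,T]$, and its life time distribution may change with or without the rate. We assume a bound $v$ on the count variance per unit time and a tail bound of order $p\ge2$. Apart from the boundary case, rate changes of size $\delta$ at distance $\ell$ can be counted consistently if and only if
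\begin{align*}
\delta^2\ell>16\,v\log(T/\ell)\qquad\text{and}\qquad \ell\gg T^{1/p}.
\end{align*}
Previous results required $\ell\gg T^{2/p}\log T$. We also find the asymptotic minimax distribution of the largest location error among $K$ change points. It is that of
\begin{align*}
\max\left\{\frac{4v\log K}{\delta^2},\ \frac12(M_*K)^{1/(p-1)}Z\right\},
\end{align*}
where $Z$ is Fr\'echet with index $p-1$ and $M_*$ is an explicit tail constant. In both formulas the second term is caused by long pauses between events. For $p>2$ and well separated variance changes, the limits are attained without knowledge of the process parameters.
\end{abstract}

\section{Introduction}
Change point analysis asks when the law of an observed process has changed, see \citet{CH} for the classical theory. For renewal processes, which are standard models of neuronal spike trains, the usual tool is the filtered derivative \citep{SE}. It underlies the multiple filter test of \citet{MFT}. \citet{MS} described it near a joint change of rate and variance, where it follows a shark fin function that is distorted by local parameter estimation. They suggested that this distortion typically does no harm. Behind these works stand two questions. Which rate changes can be found when the variance changes too, and how precisely can they be located?

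The strongest answer known to us is due to \citet{KK}. They prove consistency of a moving sum procedure for finitely many regimes by a strong invariance principle. With $p$ moments, this requires a distance $\ell\gg T^{2/p}\log T$ between change points. Their localization rate is shown to be optimal for boundedly many changes, and for Wiener processes. For Gaussian sequences, \citet{VFLR} give optimal rates, and \citet{JW} give the exact constant for detecting all changes. For independent heavy-tailed sequences, robust tests work with logarithmic spacing \citep{LCWY}.

Here we answer both questions for renewal processes, for $\ell\le T^{1-\beta}$ and, in the second question, $K\ge T^\beta$ change points, where $\beta>0$ is arbitrary. Consistent counting is governed by the conditions
\begin{align*}
\delta^2\ell>16\,v\log(T/\ell)\qquad\text{and}\qquad \ell\gg T^{1/p}
\end{align*}
(section \ref{sect:limits}). The first has the Gaussian constant of \citet{JW}. The second is new. It halves the exponent of \citet{KK}, it cannot be improved, and it includes $p=2$, where it reads $\ell\gg\sqrt T$. For the locations we obtain the entire asymptotic minimax distribution of the error. The filtered derivative does not reach these limits: we give the exact condition under which its maximizer is inconsistent even for a single change point. We therefore construct an estimator that skips the pauses of the process (section \ref{sect:est}), and we show that it tolerates local estimation of the variance (section \ref{sect:dist}).

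Note that the life time distributions need not recur, have densities or belong to a parametric family.

\section{The Limits of Segmentation}\label{sect:limits}
\subsection{Notation and point process model}
Let the life time $\xi>0$ have law $F$, mean $\mu$ and variance $\sigma^2$. We call $\lambda_F:=1/\mu$ the rate and $v_F:=\sigma^2/\mu^3$ the variance rate. An interval without events is \emph{void}, and the open interval between two successive events is a \emph{pause}. In the stationary renewal process (RP) with law $F$, an interval of length $y$ is void with probability $\lambda_F\E(\xi-y)_+$.

Fix $0<\lambda_-<\lambda_+$, $v>0$, $p\ge2$ and $M$. Let $\mathcal F$ be the class of laws with
\begin{align}\label{class}
\lambda_-\le\lambda_F\le\lambda_+,\qquad v_F\le v,\qquad \lambda_F\E(\xi-y)_+\le My^{1-p}\quad\text{for all }y>0.
\end{align}
The tail condition holds if $\lambda_F\E\xi^p\le M$. We take $M\ge\lambda_-^{1-p}$ so large that it holds for the Gamma laws with shape in $[\lambda_-/v,\lambda_+/v]$ and $\lambda_F\in[\lambda_-,\lambda_+]$, and that for $p=2$ it follows from the other two conditions. Set
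\begin{align*}
M_*:=M\quad\text{if }p>2,\qquad M_*:=v/(4\lambda_-^2)\quad\text{if }p=2.
\end{align*}
The following model is the stationary version, with many change points, of the construction in \citet{MS}.

\begin{cons}\label{model}
Divide $(0,T]$ into \emph{pieces} $(t_{j-1},t_j]$ of length at least $\log T$. Let $\Phi_j$ be independent stationary RPs with laws $F_j\in\mathcal F$ and set
\begin{align*}
\Phi:=\textstyle\bigcup_j\Phi_j|_{(t_{j-1},t_j]}.
\end{align*}
On the $j$-th piece let $f(t):=\lambda_{F_j}$ and $V(t):=v_{F_j}$. The \emph{change points} $c_1<\dots<c_K$ are the jumps of the rate profile $f$, and $c_0:=0$, $c_{K+1}:=T$. The class $\mathcal M(\ell,\delta)$ consists of the processes with $c_{k+1}-c_k\ge\ell$ for all $k$ and with all jumps of $f$ of absolute size at least $\delta$. In the subclass $\mathcal M^\circ(\ell,\delta)$ all pieces have length at least $\ell$.
\end{cons}

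Thus a change of the life time law that preserves the rate is a nuisance and must not be reported. Except in section \ref{sect:fin}, limits refer to $T\to\infty$. The parameters $\ell$ and $\delta$ may depend on $T$, subject to $\log T\le\ell\le T^{1-\beta}$ and $0<\delta\le\lambda_+-\lambda_-$, with fixed $\beta>0$. Estimators may be randomized.

\subsection{The filtered derivative can miss a change point}\label{sect:fin}
We first consider the setting of \citet{MS}. An RP with parameters $(\mu_1,\sigma_1^2)$ is replaced at time $nc$ by an independent RP with parameters $(\mu_2,\sigma_2^2)$, where $\sigma_i^2>0$. The window $h$ and $c\in[2h,T-2h]$ are fixed, and $n\to\infty$. The statistic $G^{(n)}_t$ is the difference of the counts in $(nt,n(t+h)]$ and $(n(t-h),nt]$, divided by
\begin{align*}
\big(nh\,[\hat\sigma_{ri}^2/\hat\mu_{ri}^3+\hat\sigma_{le}^2/\hat\mu_{le}^3]\big)^{1/2},
\end{align*}
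with the empirical moments of the life times in the two windows. The estimate $\hat c$ maximizes $|G^{(n)}_t|$.

\begin{prop}\label{fin}
Let $\varrho:=\mu_1/\mu_2>1$ and $\kappa_i:=\sigma_i^2/\mu_i^2$. If
\begin{align}\label{peak}
(\varrho-2)\kappa_2\le(\varrho^2+2)\kappa_1+(\varrho-1)^2,
\end{align}
then $\hat c\to c$ in probability. Otherwise $P(|\hat c-c|>\varepsilon)\to1$ for some $\varepsilon>0$. For a rate decrease the indices are exchanged.
\end{prop}

\noindent\textbf{Proof of Proposition \ref{fin}}:
By Lemmas 3.2 and A.1 of \citet{MS}, $n^{-1/2}G^{(n)}$ converges uniformly to a continuous function, in which the counts are replaced by their means and the empirical moments by those of the mixture of life times in each window. The limit vanishes for $|t-c|\ge h$. Rescale time so that $\mu_1=1$, and let $t=c-yh$ with $x,y\ge0$, $x+y=1$. The right window has rate $y+\varrho x$, and its squared life times sum to $y(1+\kappa_1)+x(1+\kappa_2)/\varrho$ per unit time. Hence its variance rate is
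\begin{align*}
v_{ri}=(y+\varrho x)^2\big[y(1+\kappa_1)+x(1+\kappa_2)/\varrho\big]-(y+\varrho x),
\end{align*}
and the squared limit is $h(\varrho-1)^2x^2/(\kappa_1+v_{ri})$. It is smaller than at $c$ exactly if the following expression is positive:
\begin{align*}
\kappa_1+v_{ri}-x^2(\kappa_1+\varrho\kappa_2)
={}&2\kappa_1y^3+\Big[(2\varrho+3)\kappa_1+\frac{\kappa_2+(\varrho-1)^2}{\varrho}\Big]xy^2\\
&+\big[(\varrho^2+2)\kappa_1+(\varrho-1)^2-(\varrho-2)\kappa_2\big]x^2y.
\end{align*}
Under (\ref{peak}) it is positive for all $y>0$, and otherwise it is negative for small $y$. For $t>c$ the indices are exchanged and $\varrho$ becomes $1/\varrho<2$, so all coefficients are positive. Thus $c$ is the unique maximizer of the absolute limit under (\ref{peak}), and is not a maximizer otherwise.\hfill$\Box$\\

Since $(\varrho-1)^2-4(\varrho-2)=(\varrho-3)^2$, condition (\ref{peak}) holds for all $\varrho$ and $\kappa_1$ exactly if the faster process has coefficient of variation at most $2$. It fails, for example, when a Poisson process of rate $1$ turns into a Gamma process of shape $1/20$ and rate $4$.

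\subsection{The longest pause}
We now allow arbitrary estimators. The minimax probability of miscounting is
\begin{align*}
R_T:=\inf_{\hat K}\ \sup_{\Phi\in\mathcal M(\ell,\delta)}P(\hat K\ne K).
\end{align*}

\begin{theo}\label{count}
\begin{enumerate}
\item[(a)] If $\ell/T^{1/p}\to\infty$ and $\liminf\delta^2\ell/\log(T/\ell)>16v$, then $R_T\to0$.
\item[(b)] If $\ell/T^{1/p}\to0$ or $\limsup\delta^2\ell/\log(T/\ell)<16v$, then $R_T\to1$. If $\ell=O(T^{1/p})$, then $\liminf R_T>0$.
\end{enumerate}
The same holds for $\mathcal M^\circ(\ell,\delta)$.
\end{theo}

Intuitively, $T^{1/p}$ is the order of the longest pause. A shorter segment may contain no event, and it then looks like a long life time of its neighbors, however large the rate change is. Part (a) states that heavy tails cause no further loss. This is not apparent from the counts, because one pause can shift a window count by the order $T^{1/p}$, which may far exceed the signal $\delta\ell$.

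\paragraph{Accuracy of Change Point Estimation}
For a bound $K_T$ on the number of change points and a tolerance $r=r_T>0$ let
\begin{align*}
S_T(r):=\sup_{\hat K,(\hat c_k)}\ \inf_{\Phi\in\mathcal M(\ell,\delta),\,K\le K_T}P\Big(\hat K=K,\ \max_k|\hat c_k-c_k|\le r\Big).
\end{align*}
Two scales compete, a Gaussian scale and a pause scale,
\begin{align*}
r_G:=4v\,\delta^{-2}\log K_T,\qquad r_P:=K_T^{1/(p-1)}.
\end{align*}

\begin{theo}\label{locate}
Let $\ell/T^{1/p}\to\infty$, $\delta^2\ell/\log T\to\infty$ and $T^\beta\le K_T\le T/(3\ell)$. If $p=2$, let also $\delta\to0$. Then for every $\varepsilon_0\in(0,1)$
\begin{align}\label{frechet}
S_T(r)=\begin{cases}
\exp\big(-M_*K_T(2r)^{1-p}\big)+o(1),&\text{if }r\ge(1+\varepsilon_0)r_G,\\
o(1),&\text{if }r\le(1-\varepsilon_0)r_G.
\end{cases}
\end{align}
The same holds for $\mathcal M^\circ(\ell,\delta)$.
\end{theo}

The scale $r_G$ comes from the Gaussian Chernoff exponent $\delta^2/(8v)$, as in the large deviation approach to estimation \citep[cmp.][]{PS}. The scale $r_P$ is an instance of the inspection paradox. The life time that is cut off by a change point is size biased, and the data do not tell at which end of the resulting pause the change occurred. The proofs of both theorems are given in the Appendix.

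\section{The Estimator -- Skipping the Pauses}\label{sect:est}
As in \citet{FMS}, we minimize the number of jumps subject to a multiscale test of fit. The test uses the quadratic $1+y+y^2/2$ of \citet{Cat} in a supermartingale, as in \citet{WR}. We apply it to counts in short blocks that are triggered by events. The process regenerates at the start of each block, and a pause of any length spoils at most one block. Set
\begin{align*}
\eta:=(\log T)^{2/3},\qquad q:=\lceil(\log T)^{1/2}\rceil,\qquad\zeta:=1/\log\log T,\qquad\varphi(y):=\min\{1+y+y^2/2,\,8\}.
\end{align*}

\begin{defi}\label{cells}
A \emph{cell} is an interval $I=(ih,(i+1)h]\subset(0,T]$, where $i$ is an integer and $h\ge(\log T)^{16}$ is a power of two. Put $w:=h^{3/4}$. Let $\tau_1$ be the first event after $ih$ and $\tau_{j+1}$ the first event after $\tau_j+w$. The \emph{blocks} of $I$ are those intervals $(\tau_j,\tau_j+w]$, $j=1,\dots,n$, that lie in $I$. Their counts are $X_1,\dots,X_n$, and their total length is $A(I):=nw$. With the variance bound $\bar v_I:=v+\zeta$, the misfit of a rate $\theta$ is
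\begin{align}\label{misfit}
d_I(\theta):=\max_{s}\sum_{j=1}^n\Big[\log\varphi\big(s(X_j-\theta w)\big)-\frac{s^2\bar v_Iw}{2}\Big]\ge0,
\end{align}
where $s\sqrt h$ runs through the integers in $[-\log T,\log T]$.
\end{defi}

Two distant rates cannot both fit a cell, whatever the data are.

\begin{lemm}\label{sep}
If $0<\bar v_I\le\log^2T$, then for all $\theta,\theta'$
\begin{align*}
d_I(\theta)+d_I(\theta')\ge\frac{A(I)}h\min\Big\{\frac{h(\theta-\theta')^2}{4\bar v_I},\ \bar v_I\log^2T\Big\}-\bar v_I-\bar v_I^2.
\end{align*}
\end{lemm}

\noindent\textbf{Proof of Lemma \ref{sep}}:
For $0\le z\le2$ and $y+y'\ge z$ we have $\varphi(y)\varphi(y')\ge(1+z/2)^2$. If one factor equals $8$, this follows from $\varphi\ge1/2$. Otherwise it follows from the Cauchy--Schwarz inequality
\begin{align*}
4\varphi(y)\varphi(y')=\big((1+y)^2+1\big)\big(1+(1+y')^2\big)\ge(2+y+y')^2.
\end{align*}
Let $\theta\le\theta'$ and $D:=\min\{\theta'-\theta,\,2\bar v_Ih^{-1/2}\log T\}$. Let $s$ be the largest permitted value not exceeding $D/(2\bar v_I)$. Then $z:=sDw\le2\bar v_Ih^{-1/4}\log^2T\le2$. Using $s$ for $\theta$ and $-s$ for $\theta'$, and $2\log(1+z/2)\ge z-z^2/4$, we get
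\begin{align*}
d_I(\theta)+d_I(\theta')\ge nw(sD-s^2\bar v_I)-nz^2/4.
\end{align*}
Here $sD-s^2\bar v_I\ge D^2/(4\bar v_I)-\bar v_I/h$, and $nz^2/4\le\bar v_I^2$ because $n\le h^{1/4}$.\hfill$\Box$

\begin{defi}\label{estimator}
A \emph{group} consists of at most $q$ consecutive cells of equal length $h$. It \emph{touches} the points of its closure. Let $g$ be a left-continuous step function with $K(g)$ jumps. Its \emph{score} on a group is the sum of $d_I(g)$ over those cells of the group on which $g$ is constant. We call $g$ \emph{admissible} if
\begin{enumerate}
\item[(i)] its score on every group is at most $\log(T/h)+\eta$,
\item[(ii)] its score on every group that touches a jump of $g$ is at most $\log K(g)+\eta$.
\end{enumerate}
If a tolerance $r$ is prescribed, we also require
\begin{enumerate}
\item[(iii)] in every group with $h\ge r/\log T$ that touches a jump of $g$ and contains a void cell, $d_I(g)\le\eta$ for each cell $I$ on which $g$ is constant and whose right neighbor is not void.
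\end{enumerate}
Let $\hat K$ be the least number of jumps of an admissible function. Let $a_k$ and $b_k$ be the infimum and supremum of the position of the $k$-th jump over all admissible functions with $\hat K$ jumps. Given $r$, choose $\hat c_k$ as $a_k+r$ or $b_k-r$ by independent fair coins.
\end{defi}

This estimator attains Theorem \ref{count}(a) and (\ref{frechet}). Of the model parameters it uses only $v$. If no tolerance is prescribed, the midpoints of the intervals $[a_k,b_k]$ have maximal error at most $(1+o_P(1))r_G+O_P(r_P)$ in the setting of Theorem \ref{locate}, see (\ref{width}).

\section{The Distortion -- Unknown Variances}\label{sect:dist}
We now replace $v$ by a local estimate. Let $n_0:=\lceil\log^3T\rceil$. A \emph{run} consists of $n_0$ consecutive observed life times. Its value is $\hat\sigma^2/\hat\mu^3$, computed after truncating each life time at $(\log T)^{1/4}$. Consider the events in a cell $I$ together with the $n_0+1$ nearest events on either side, as far as they exist. Let $\hat v_I$ be the largest value of a run formed from these events, or zero if there is none. In (\ref{misfit}) we use
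\begin{align}\label{plugin}
\bar v_I:=\hat v_I+2\zeta.
\end{align}
The resulting $\hat K$ involves no model parameter and no tuning constant.

\begin{theo}\label{adapt}
Let $p>2$ and use (\ref{plugin}). Then the estimator attains Theorem \ref{count}(a) and (\ref{frechet}) on $\mathcal M^\circ(\ell,\delta)$. Moreover, let $\ell/T^{1/p}\to\infty$ and $\varepsilon_0>0$. Then $P(\hat K=K)\to1$ uniformly over all processes with pieces of length at least $\ell$ and
\begin{align}\label{height}
\frac{|f(c_k+)-f(c_k-)|}{\big(V(c_k-)+V(c_k+)+\varepsilon_0\big)^{1/2}}\ \ell^{1/2}\ \ge\ \big(8\log(T/\ell)\big)^{1/2}\qquad\text{for all }k.
\end{align}
\end{theo}

Up to $\varepsilon_0$, the left hand side is the height of the shark fin of \citet{MS} for windows of length $\ell$. So all change points are counted as soon as all fins are higher than $(8\log(T/\ell))^{1/2}$, and by Theorem \ref{count}(b) the constant $8$ cannot be lowered. The estimate $\hat v_I$ is still distorted next to the boundary of a piece. However, it errs upwards there, which only weakens the test in a few short cells.

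\section{Summary}
We have determined how well the rate changes of a piecewise renewal process can be counted and located when the life time distribution is otherwise free to change. There are two obstructions. Gaussian fluctuation requires $\delta^2\ell>16v\log(T/\ell)$ and causes a location error of $4v\delta^{-2}\log K$. Long pauses require $\ell\gg T^{1/p}$ and cause a Fr\'echet distributed error of order $K^{1/(p-1)}$. In each problem, the more severe of the two alone determines the limit.

The maximizer of the filtered derivative is inconsistent when (\ref{peak}) fails, but the height of the shark fin remains the right measure of detectability. Our estimator was designed to establish these limits. Its thresholds are asymptotic, and we make no claim about its computational cost or its behavior in small samples.

\appendix
\section{Appendix}
Constants $C$ depend only on $\lambda_\pm,v,p,M$, and $T$ is large. We write \emph{whp} for `with probability tending to one, uniformly over the model'. An \emph{event time} is a stopping time at which an event occurs. Given the past at an event time, the current piece continues as an ordinary renewal process, and the later pieces are independent and stationary.

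We treat the two versions of the estimator together. Fix a small $\varepsilon>0$.
\begin{itemize}
\item In \emph{case I}, $\bar v_I=v+\zeta$, and we set $W(t):=v+\varepsilon$.
\item In \emph{case II}, $\bar v_I$ is given by (\ref{plugin}), $p>2$, $\ell/T^{1/p}\to\infty$, all pieces have length at least $\ell$, and we set $W(t):=V(t)+\varepsilon$.
\end{itemize}
A cell is \emph{active} if $A(I)\ge(1-\varepsilon)h$. It is \emph{good} if in addition $\bar v_I\le W$ on $I$.

\subsection{Auxiliary results}
\begin{lemm}\label{renewal}
\begin{enumerate}
\item[(a)] An interval of length $y$ in $(0,T]$ is void with probability at most $C(1+y)^{1-p}$, and at most $(M_*+o(1))y^{1-p}$ uniformly as $y\to\infty$.
\item[(b)] The first bound also holds given the past at an event time $\tau$, for intervals to the right of $\tau$ that are determined by this past.
\item[(c)] Let $f=\theta$ and $V\le u$ on $(\tau,\tau+w]$. Given the past at $\tau$, the count $X$ in this interval can be coupled with a variable $X^*$ such that
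\begin{align*}
\E|X-X^*|\le C,\qquad\E X^*=\theta w,\qquad\Var X^*\le uw+C(1+w/\log T).
\end{align*}
\end{enumerate}
\end{lemm}

\noindent\textbf{Proof:}
(a) The function $e(y):=\lambda_F\E(\xi-y)_+$ is convex with $e(0)=1$. Define $y_0$ by $My_0^{1-p}=1/2$. Then $e(y)\le1-y/(2y_0)$ on $[0,y_0]$ and $e(y)\le My^{1-p}$ beyond. Hence $e(y)\le(1+y/y_1)^{1-p}$ for all $y$, with a sufficiently large constant $y_1$. This bound extends to intervals that meet several pieces, by independence and $\prod(1+x_j)\ge1+\sum x_j$.

For $p=2$, the inequality $(x-t)_+\le x^2/(4t)$ for $t>0$ gives $e(y)\le\lambda_F\sigma^2/(4(y-\mu))$. So the second bound holds within one piece for all $p$. A general interval either has a part of length $y-2\sqrt y$ in one piece, or contains a piece boundary at distance at least $\sqrt y$ from both ends. In the latter case it is void with probability at most $Cy^{3(1-p)/2}$.

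(b) Let $0=S_0<S_1<\cdots$ be the ordinary RP, and let $Y$ be independent with $P(Y>y)=e(y)$. Then $(Y+S_j)_{j\ge0}$ is stationary. If $t\ge0$, the ordinary process has no event in $(t,t+y]$, and $Y\le y_0$, then the stationary one has none in $(t+y_0,t+y]$. The former probability is therefore at most $2e((y-y_0)_+)\le C(1+y/y_1)^{1-p}$. Later pieces are treated as in (a).

(c) Write $\lambda=\lambda_F$, $\nu(t):=\#\{j\ge0:S_j\le t\}$ and $U(t):=\E\nu(t)$. The inequality of \citet{Lor} states that $U(t)-\lambda t\le\rho:=\lambda^2\E\xi^2$, and $\rho\le C$. The stationary count $N^*:=\nu(t-Y)\le\nu(t)$ has mean $\lambda t$, so $\E|\nu(t)-1-N^*|\le\rho+1$. By Wald's identity, $U(x)-\lambda x=\lambda\E(S_{\nu(x)}-x)$. Also $\int_0^t(S_{\nu(x)}-x)\,dx\le\frac12\sum_{j\le\nu(t)}\xi_j^2$. Since $\E N^*(N^*-1)=2\lambda\int_0^t(U(x)-1)\,dx$, a second use of Wald's identity gives
\begin{align*}
\Var N^*=2\lambda\int_0^t(U(x)-\lambda x)\,dx-\lambda t\le\rho U(t)-\lambda t\le v_Ft+\rho^2.
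\end{align*}
Apply the coupling in the piece containing $\tau$, and sum the variances over the at most $2+w/\log T$ pieces involved.\hfill$\Box$

\begin{lemm}\label{active}
For fixed $\beta'>0$ there is $\gamma=\gamma(\varepsilon,\beta')>0$ such that whp every cell of length $h\ge T^{\beta'}$ is active or contains a void interval of length $\gamma h$. If $\ell/T^{1/p}\to\infty$ and $h$ is of the order of $\ell$, then whp all cells of length $h$ are active.
\end{lemm}

\noindent\textbf{Proof:}
Let $Y_j$ be the waiting time from the end of block $j$ to the next event or the end of the cell, truncated at $\gamma h$, where $\gamma\le\varepsilon/4$. By Lemma \ref{renewal}(b), its conditional mean at $\tau_j$ is at most $C\log T$. If the cell has no void interval of length $\gamma h$, then $h-A(I)\le\gamma h+\sum_jY_j+w$. If it is also inactive, then $\sum_jY_j\ge\varepsilon h/2$.

Put $t:=\log w/(2\gamma h)$. By convexity, the conditional mean of $e^{tY_j}$ is at most $1+C\sqrt w\log T/(\gamma h)$. As there are at most $h/w$ blocks, $\E\exp(t\sum_jY_j)\le2$. Thus
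\begin{align*}
P\Big(\sum\nolimits_jY_j\ge\varepsilon h/2\Big)\le2w^{-\varepsilon/(4\gamma)}\le T^{-2}
\end{align*}
for small $\gamma$, and there are at most $T$ cells. For the last claim, a void interval of length $\gamma h$ contains an interval of the grid with mesh $\gamma h/3$. By Lemma \ref{renewal}(a), some grid interval is void with probability $O(Th^{-p})\to0$.\hfill$\Box$

\begin{lemm}\label{proxy}
Whp $\max_IV+\zeta\le\bar v_I\le C$ for all cells. In case I every active cell is good. In case II, whp every active cell of length $h\ge T^{\beta'}$ is good if its two neighbors are active and all three lie in one piece.
\end{lemm}

\noindent\textbf{Proof:}
Only case II needs an argument. An active cell of length $h\ge T^{\beta'}$ contains at least $h^{1/4}/2>n_0$ events. So by Lemma \ref{active}, whp every piece contains a run, and no run meets three pieces. By Markov's inequality there are whp at most $T^2$ events.

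Let $u:=(\log T)^{1/4}$. In the i.i.d.\ life time sequence of a piece, consider a sum of at most $n_0$ consecutive terms $\xi_j\wedge u$, or of their squares. By Hoeffding's inequality, it deviates from its mean by more than $n_0/u$ with probability at most $2\exp(-2(\log T)^{3/2})$. So whp no observed sum of this kind does. By (\ref{class}), the truncation changes the first moment by $O(u^{1-p})$ and the second by
\begin{align*}
2u\,\E(\xi-u)_++2\int_u^\infty\E(\xi-y)_+\,dy=O(u^{2-p}).
\end{align*}
Hence a run within piece $j$ has value $v_{F_j}+o(\zeta)$. A run that meets two pieces has, up to $o(1)$, the first two moments of a mixture of their laws, since the one straddling life time contributes at most $u^2/n_0$. Its value is thus at most $C$. Finally, the runs used for $\hat v_I$ include one within each piece that meets $I$. Under the condition on the neighbors, they all lie in one piece.\hfill$\Box$

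\begin{lemm}\label{truth}
Whp the true profile $f$ satisfies (i) and (ii). If $K\le K_T$ and $\liminf r/r_P>0$, it whp satisfies (iii).
\end{lemm}

\noindent\textbf{Proof:}
The misfit decreases in $\bar v_I$. By Lemma \ref{proxy} we may therefore replace $\bar v_I$ by the deterministic number $\max_IV+\zeta$. Let $f=\theta$ on $I$. The function $\varphi$ has Lipschitz constant less than $4$. So Lemma \ref{renewal}(c) gives, conditionally on the past at $\tau_j$,
\begin{align*}
\E\varphi\big(s(X_j-\theta w)\big)\le1+s^2\bar v_Iw/2+C|s|\le\exp\big(s^2\bar v_Iw/2+C|s|\big).
\end{align*}
Whether a block is used is known at its start, and $C|s|h/w\le1$. Multiplying over the blocks and summing over $s$ yields
\begin{align}\label{mgf}
\E\big[e^{d_I(f)}\,\big|\,\text{past at the start of }I\big]\le e\,(2\log T+1).
\end{align}
The score of $f$ on a group thus exceeds $x$ with probability at most $(e(2\log T+1))^qe^{-x}=e^{o(\eta)-x}$. There are $O(\log T)$ values of $h$. For each of them there are at most $qT/h$ groups, of which at most $2q^2K$ touch a jump. This proves (i) and (ii).

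For (iii), fix a cell $I$ on which $f$ is constant and a different cell $I_0$ of the same length. Consider the event that $d_I(f)>\eta$, that $I_0$ is void and that the right neighbor of $I$ is not. It has probability at most $Ch^{1-p}e^{-\eta}\log T$. If $I_0$ lies to the left of $I$, this follows from Lemma \ref{renewal}(a) and (\ref{mgf}). If it lies to the right, use (\ref{mgf}) and then Lemma \ref{renewal}(b) at the first event after $I$. There are $O(q^2K_T\log T)$ relevant pairs, and $K_Th^{1-p}=O((\log T)^{p-1})$. The sum tends to zero.\hfill$\Box$\\

From now on we work on the events of these lemmas. Let $g,g'$ have scores at most $x\le2\log T$ on a group, and let $H$ be a union of good cells of that group, on each of which both are constant. Summing Lemma \ref{sep} over these cells gives
\begin{align}\label{key}
\int_H\frac{(g-g')^2}{W}\,dt\le\frac{8(x+\eta)}{1-\varepsilon}.
\end{align}
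Indeed, the additive errors sum to at most $Cq\le\eta$, and no minimum in Lemma \ref{sep} can be attained by its second term, because $\zeta\log^2T\gg\log T$.

\subsection{Proof of Theorem \ref{count}(a) and of the counting claims in Theorem \ref{adapt}}\label{app:count}
Outline: Lemma \ref{truth} gives $\hat K\le K$. We assume that an admissible $g$ has fewer than $K$ jumps, confine the missing jump to a short interval, and contradict (\ref{key}) there.

Let $L:=\log(T/\ell)\ge\beta\log T$. In both cases the assumptions provide a constant $\varepsilon_1>0$ such that for all small $\varepsilon$ and all $k$
\begin{align}\label{signal}
\frac{\ell\,(f(c_k+)-f(c_k-))^2}{W(c_k-)+W(c_k+)}\ge(8+\varepsilon_1)L.
\end{align}
Use cells with $\varepsilon^3\ell/2<h\le\varepsilon^3\ell$, which whp are all active. Call a cell \emph{clean} if it is good and $f,g,W$ are constant on it, and let $H$ be the union of the clean cells. By (i) and (\ref{key}), every interval $J$ of length at most $2\ell/\varepsilon^2$ satisfies
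\begin{align}\label{local}
\int_{J\cap H}\frac{(f-g)^2}W\,dt\le8(1+2\varepsilon)L\le9L.
\end{align}

\step{Reduction to a short interval:}
Call a clean cell a \emph{contact} if $(f-g)^2/W\le18\varepsilon^2L/\ell$ on it. Cut $(0,T]$ at the midpoints of all contacts. In one of the resulting intervals, say $J$, the function $g$ has fewer jumps than $f$. So each has at most $|J|/\ell+1$ jumps there. In case II the same bound holds for the number of piece boundaries. Lemma \ref{proxy} therefore gives
\begin{align*}
|J\setminus H|\le C(|J|/\ell+1)h.
\end{align*}
By (\ref{local}), clean cells that are not contacts fill at most half of any interval of length $\ell/\varepsilon^2$. The contacts contribute at most $h$ to $|J|$. Hence
\begin{align*}
|J|\le|J|/2+\ell/(2\varepsilon^2)+C\varepsilon^3(|J|+\ell).
\end{align*}
For small $\varepsilon$ it follows that $|J|\le2\ell/\varepsilon^2$ and $|J\setminus H|\le C\varepsilon\ell$.

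\step{Derivation of the contradiction:}
At each end of $J$ other than $0$ and $T$, attach an interval of length $\ell$ on which $f$, $g$ and $W$ are continued as constants. Let $H'$ be the union of these intervals and $J\cap H$. The ends lie in contacts, so
\begin{align}\label{extended}
\int_{H'}(f-g)^2/W\,dt\le8(1+2\varepsilon)L+36\varepsilon^2L.
\end{align}
On the part of $H'$ in each constancy interval of $f$, replace $g$ by that one of its values there which is closest to $f$. This does not increase the integral. The new values form a subsequence of the successive values of $g$ on $J$. As $g$ has fewer jumps than $f$, they agree on the two sides of some $c_k\in J$.

On each of $(c_k-\ell,c_k]$ and $(c_k,c_k+\ell]$ the functions $f$ and $W$ are constant, and $H'$ covers a length of at least $(1-C\varepsilon)\ell$. Minimizing over the common value shows that the integral is at least $1-C\varepsilon$ times the left hand side of (\ref{signal}). For small $\varepsilon$ this contradicts (\ref{extended}).\hfill$\Box$

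\subsection{Proof that the estimator attains (\ref{frechet})}
Outline: We bound the widths $b_k-a_k$ and then show that a width above $2r$ forces a pause of length about $2r$ directly beside $c_k$. The argument covers cases I and II, and so completes the proof of Theorem \ref{adapt}.

Let $r\ge(1+\varepsilon_0)r_G$. Passing to subsequences, we may assume $r/r_P\to x\in(0,\infty]$, since for $x=0$ there is nothing to attain. By Lemma \ref{truth} and Appendix \ref{app:count}, whp $f$ is admissible and $\hat K=K$. Hence $c_k\in[a_k,b_k]$. If $b_k-a_k\le2r$, both choices of $\hat c_k$ are within $r$ of $c_k$.

\step{Rough localization:}
Let $g$ be admissible with $K$ jumps. Cells with $\ell/20<h\le\ell/10$ are whp all active. If $f$ and $g$ are constant on such a cell, Lemma \ref{sep} and (i) give $(f-g)^2\le C\log T/\ell=o(\delta^2)$. So $g$ has a jump within $2h$ of each $c_k$, and no further jumps. Each of its levels is then within $o(\delta)$ of the corresponding level of $f$, uniformly in $g$.

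Now let $g,g'$ be two such functions with $k$-th jumps $a\le c_k\le b$. Both are constant on $(a,b]$, where they differ by at least $(1-o(1))\delta$. Suppose that $h\le\ell/10$ and $(b-a)/h=O(1)$, and that all but $C$ of the cells of length $h$ in $(a,b]$ are good. The cells meeting $[a,b]$ form a group that touches a jump of both functions. Thus (ii), (\ref{key}) and $\eta=o(\log K_T)$ give
\begin{align}\label{star}
b-a\le2r_G(1+C\varepsilon)+Ch.
\end{align}

\step{A bound for the widths:}
Fix $\omega\ge1$. If $b-a\ge\omega r_P$, choose $h$ with $\varepsilon(b-a)/2<h\le\varepsilon(b-a)$. By Lemmas \ref{active} and \ref{proxy}, (\ref{star}) applies unless there is a void interval of length $\gamma h$ within distance $3h/\varepsilon$ of $c_k$. For fixed $k$ and $h$ this has probability $O(h^{1-p})$. Sum over $k$ and over the powers of two $h\ge\varepsilon\omega r_P/2$. With a constant $C_\varepsilon$ that does not depend on $\omega$, we obtain
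\begin{align}\label{width}
P\Big(\max_k(b_k-a_k)>\max\{2r_G(1+C\varepsilon),\,\omega r_P\}\Big)\le C_\varepsilon\,\omega^{1-p}+o(1).
\end{align}
Rule (iii) has not been used. The bound settles the case $x=\infty$.

\step{The case $x<\infty$:}
Here $r=o(\ell)$, because $K_T\le T/\ell=o(\ell^{p-1})$. By (\ref{width}) we can choose $\omega$ such that all $b_k-a_k\le\omega r$, outside an event of probability at most $\varepsilon$. Use cells with $\varepsilon r/2<h\le\varepsilon r$. For fixed $k$, each of the following events has probability $O(h^{2(1-p)})=O(K_T^{-2})$.
\begin{itemize}
\item The interval $(c_k-h,c_k+h]$ is void. Its two halves are independent.
\item Within distance $2\omega r$ of $c_k$ there are two void intervals of length $\gamma h$ separated by an event. Pass to one of boundedly many pairs of grid intervals, and apply Lemma \ref{renewal}(b) at the first event after the left one.
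\end{itemize}
So whp neither occurs for any $k$. By Lemma \ref{active}, all inactive cells near $c_k$ then meet a single pause.

Take $g,g',a,b$ as above with $b-a>2r$. If $(a,b]$ contained no void cell, at most two of its cells would be inactive, and (\ref{star}) would give $b-a\le2r$ for small $\varepsilon$. So it contains a void cell, and (iii) applies to $g$ and $g'$. If it also contained two consecutive active cells, Lemma \ref{sep} for the first one would give $h\delta^2\le C\eta$. This is impossible, since $h\delta^2\ge2\varepsilon v\log K_T$. Therefore the pause covers $(a+3h,b-3h)$.

Consequently, if $b_k-a_k>2r$, then $(a_k+3h,b_k-3h)$ is void, and $c_k$ is within $4h$ of $a_k$ or of $b_k$. In the first case the choice $a_k+r$ succeeds and $(c_k+3h,c_k+2r-7h)$ is void. The second case is the mirror image. So a failure at $c_k$ implies the event
\begin{align*}
B_k:={}&\{(c_k+3h,\,c_k+2r-7h)\text{ is void and coin }k\text{ selects }b_k-r\}\\
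&\cup\{(c_k-2r+7h,\,c_k-3h)\text{ is void and coin }k\text{ selects }a_k+r\}.
\end{align*}
Lemma \ref{renewal}(a) gives $P(B_k)\le(M_*+o(1))(2r-10h)^{1-p}=O(1/K_T)$.

The event $B_k$ is independent of $\{B_j:|j-k|\ge2\}$. In this situation, Theorem 1 of \citet{AGG} states that
\begin{align*}
\Big|P\Big(\bigcap_kB_k^c\Big)-e^{-\sum_kP(B_k)}\Big|\le\sum_{|j-k|\le1}P(B_j)P(B_k)+\sum_{|j-k|=1}P(B_j\cap B_k).
\end{align*}
On $B_k\cap B_{k+1}$, the two void intervals are either separated by an event or joined by a void interval of length at least $\ell/2$. Hence $P(B_k\cap B_{k+1})=O(K_T^{-2}+\ell^{1-p})$, and the right hand side tends to zero. The success probability is thus at least
\begin{align*}
\exp\big(-M_*K_T(2r-10\varepsilon r)^{1-p}\big)-\varepsilon-o(1).
\end{align*}
Letting $\varepsilon\downarrow0$ completes the proof.\hfill$\Box$

\subsection{Proof of the impossibility claims in Theorems \ref{count} and \ref{locate}}
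Outline: We divide $(0,T]$ into independent \emph{sections} and choose the model on each section at random. The last section is fixed, and its last piece is prolonged to $T$. All resulting processes lie in $\mathcal M^\circ(\ell,\delta)$. We call $\int dP^0\wedge dP^1$ the affinity of two laws.

\begin{lemm}\label{erase}
Let each of $n$ independent sections have one of two laws with affinity at least $\alpha$, selected by independent fair bits. Then any estimator finds the sum of the bits with probability at most $\E(1+N)^{-1/2}$, where $N$ is binomial with parameters $n$ and $\alpha$. This bound tends to zero if $n\alpha\to\infty$, and stays away from one if $\liminf n\alpha>0$.
\end{lemm}

\noindent\textbf{Proof:}
Write the two laws as mixtures with a common component of weight $\alpha$. Reveal which $N$ sections were drawn from this component, and reveal the bits of all others. Given this information and the data, the remaining bits are independent and fair. Their sum takes no value with probability above $\binom{N}{\lfloor N/2\rfloor}2^{-N}\le(1+N)^{-1/2}$.\hfill$\Box$

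\begin{lemm}\label{gauss}
Let $\delta\to0$, and divide a section into three intervals of lengths $l_j\to\infty$. Under $P^i$, $i=0,1$, let the $j$-th interval carry a Gamma RP with shape $\kappa:=(\lambda_-+2\delta)/v$ and event rate $\lambda_j^i\in[\lambda_-,\lambda_-+2\delta]$, where adjacent intervals with equal rates form one piece. If $\mathcal E:=\sum_jl_j(\lambda^0_j-\lambda^1_j)^2\to\infty$, the affinity is at least $\exp(-(1+o(1))\mathcal E/(8v))$.
\end{lemm}

\noindent\textbf{Proof:}
These laws belong to $\mathcal F$. Let $\tilde P$ consist of three independent Gamma pieces with shape $\kappa$ and rates $\tilde\lambda_j:=(\lambda_j^0+\lambda_j^1)/2$. Under $\tilde P$, the three counts $N_j$ are positive with probability tending to one. The likelihood of such a configuration is a product of Gamma densities for the life times within the intervals and of factors for the four end points. These factors are positive continuous functions of the parameters and of the distances to the neighboring events. Under $\tilde P$ the distances are tight in $(0,\infty)$. Therefore
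\begin{align*}
\log\frac{d\tilde P}{dP^i}=\kappa\sum_j\Big[N_j\log\frac{\tilde\lambda_j}{\lambda^i_j}-(\tilde\lambda_j-\lambda^i_j)l_j\Big]+O_{\tilde P}(1).
\end{align*}
The main term has mean $(1+o(1))\kappa\mathcal E/(8\lambda_-)$ and variance $O(\mathcal E)$. So both log likelihood ratios equal $(1+o_{\tilde P}(1))\mathcal E/(8v)$. Since the affinity is at least $\int\min_i(dP^i/d\tilde P)\,d\tilde P$, the claim follows.\hfill$\Box$\\

Below, $\lambda_1:=\lambda_-$, $\lambda_2:=\lambda_-+\delta$ and $x_0:=1/\lambda_-$. We use the following description of a stationary RP around a fixed time. The distances to the previous and to the next event each have density $\lambda_FP(\xi>t)$. The pair $(a,b)$ of these events has law $\lambda_F\,da\,F(db-a)$. The life times before $a$ and after $b$ are i.i.d.\ and independent of $(a,b)$.

\step{Theorem \ref{count}(b), pauses:}
Let $F_i$ have density $\pi:=\varepsilon\ell^{-p-1}$ on $(\ell,4\ell)$, and put the remaining mass at the point of $(0,x_0]$ that gives mean $1/\lambda_i$. The variance is at most $48\varepsilon\ell^{2-p}$. For $y\ge x_0$ we have $\E(\xi-y)_+\le12\varepsilon\ell^{1-p}$, and it vanishes for $y\ge4\ell$. For $y\le x_0$ the tail condition follows from $M\ge\lambda_-^{1-p}$. So $F_i\in\mathcal F$ for a small fixed $\varepsilon$.

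Use sections $(0,6\ell]$ with law $F_2$ on $(5\ell,6\ell]$. Under $P^0$, the interval $(0,5\ell]$ is one piece with law $F_1$. Under $P^1$, it consists of three pieces with laws $F_1,F_2,F_1$, separated by independent points $c$ and $c'$ that are uniform on $(\ell,2\ell)$ and $(3\ell,4\ell)$.

Consider a pause $(a,b)$ with $\ell<a<2\ell-x_0$ and $3\ell+x_0<b<4\ell$. Under $P^0$ the pair $(a,b)$ has density $\lambda_1\pi$ there. Under $P^1$, the middle piece is void with conditional probability at least $\lambda_2\pi\ell^2/2$. The outer pieces have events within $x_0$ of $c$ and $c'$ with probability tending to one. So $(a,b)$ has density at least $\lambda_2\pi/4$. Under both laws, the life times before $a$ and after $b$ are then i.i.d.\ with law $F_1$. The affinity is thus at least $\lambda_-\pi(\ell-x_0)^2/4$.

The number $K$ determines the sum of the bits, and $n\alpha$ is of order $T\ell^{-p}$. Lemma \ref{erase} gives both claims on $\ell/T^{1/p}$.

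\step{Theorem \ref{count}(b), small jumps:}
By the previous step and passage to subsequences, we may assume $\liminf\ell/T^{1/p}>0$. Increasing $\delta$ shrinks the model, so let $\delta^2\ell=16v(1-\varepsilon)\log(T/\ell)$. Then $\delta\to0$. Apply Lemma \ref{gauss} with $l_j=\ell$ and rates $\lambda_-+(0,\delta,2\delta)$ versus $\lambda_-+(\delta/2,\delta/2,2\delta)$. The numbers of change points differ by one, and $\mathcal E=\delta^2\ell/2$. So $n\alpha\ge(T/\ell)^{\varepsilon+o(1)}\to\infty$, and Lemma \ref{erase} gives $R_T\to1$.

\step{Theorem \ref{locate}, pauses:}
We show for every sequence $r$ that
\begin{align}\label{lowerpause}
S_T(r)\le\exp\big(-M_*K_T(2r)^{1-p}\big)+o(1).
\end{align}
By monotonicity in $r$ it suffices to treat $r/r_P\to x\in(0,\infty)$, so that $r=o(\ell)$. Fix $0<m<M_*$ and set
\begin{align*}
y:=2r+3x_0,\qquad z:=py/(p-1),\qquad\pi:=(p-1)my^{-p}.
\end{align*}
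Let $F_i$ put mass $\pi/\lambda_i$ at $z$ and the rest at the point of $(0,x_0]$ that gives mean $1/\lambda_i$. For $t\ge x_0$ we have $\lambda_i\E(\xi-t)_+=\pi(z-t)_+\le mt^{1-p}$, because this line is the tangent of $mt^{1-p}$ at $y$. Moreover $v_{F_i}\le\lambda_i^2\pi z^2$. This tends to $0$ if $p>2$, and to $4m\lambda_-^2<v$ if $p=2$. So $F_i\in\mathcal F$.

Use $K_T$ sections $(0,3\ell]$, each with one change point $c$ that is uniform on $(\ell,2\ell)$. The changes lead alternately from $F_1$ to $F_2$ and back, so the section boundaries are not change points. Reveal the last event $a$ before $c$ and the first event $b$ after $c$ in the two underlying RPs. The remaining life times are independent of $(a,b,c)$ and carry no further information.

The distances $c-a$ and $b-c$ are independent of each other and of $c$, and have density $\pi$ on $(x_0,z)$. Consider the pairs with $\ell<a<b<2\ell$ and $y<b-a<z$, which have area at least $(\ell-z)(z-y)$. There, the density of $(a,b)$ jointly with either of the events $\{c\le a+x_0\}$ and $\{c\ge b-x_0\}$ is $(1-o(1))\pi/\ell$. No estimate is within $r$ of both ranges of $c$. So it fails with probability at least
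\begin{align*}
(1-o(1))\,\pi(z-y)=(1-o(1))\,m(2r)^{1-p}.
\end{align*}
The sections are independent, so the optimal Bayes success probabilities multiply. Letting $m\uparrow M_*$ gives (\ref{lowerpause}).

\step{Theorem \ref{locate}, small jumps:}
It suffices to treat $r=(1-\varepsilon_0)r_G$. Along subsequences on which $\delta$ stays away from zero, we have $r=o(r_P)$, and (\ref{lowerpause}) gives $S_T(r)\to0$. So let $\delta\to0$. Use the same alternating sections with the Gamma laws of Lemma \ref{gauss}, and place the change at $\ell$ or at $\ell+2r+1$. Then
\begin{align*}
\mathcal E=(2r+1)\delta^2=(1-\varepsilon_0+o(1))\,8v\log K_T,
\end{align*}
so that $n\alpha\ge K_T^{\varepsilon_0+o(1)}\to\infty$. Locating all change points within $r$ determines all bits. Lemma \ref{erase} gives $S_T(r)\to0$.\hfill$\Box$

\end{document}
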